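\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Nearly Exponential Trunk Size for Uniform DeepONet Approximation of Box-Constrained LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep operator networks (DeepONets) have been combined with policy iteration to solve high-dimensional Hamilton--Jacobi--Bellman equations for many terminal functions at once. In this paper, we study how many trunk outputs this requires for linear quadratic regulator problems (LQRs) with box-constrained controls. The terminal functions are the quadratic forms with spectrum in a fixed nondegenerate compact interval of $[0,\infty)$. The value functions are of size $d$ on the cube $[-1,1]^d$, and we ask for uniform error $\epsilon d$. For the dynamics $\dot x=u$ with identity cost matrices, we prove that for every $\delta\in(0,1)$ there is a dimension-independent $\epsilon>0$ at which $\exp(d^{1-\delta})$ trunk outputs are necessary for large $d$. This holds for arbitrary branch and trunk nets, and for the semi-discrete equation with small fixed viscosity. Conversely, for every $\epsilon>0$ there is $\delta>0$ such that $\exp(d^{1-\delta})$ trunk outputs suffice for large $d$, for all systems with bounded matrix norms and at most $d$ controls. The main tool is a determination, up to logarithms, of the polynomial degree needed to approximate fixed-depth networks with bounded operator norms uniformly.
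\end{abstract}

\end{frontmatter}

\section{Introduction}
The value function of an optimal control problem solves a Hamilton--Jacobi--Bellman (HJB) equation, and grid-based methods for this equation have a cost that is exponential in the state dimension $d$. Representation formulas~\cite{DO} and neural networks~\cite{HJE} can dispense with the grid when one equation is to be solved. Operator learning aims at a single model for a whole family of equations. The deep operator network (DeepONet)~\cite{Lu} does so by taking the inner product of $p$ branch outputs, which depend on the data, with $p$ trunk outputs, which depend on the point of evaluation.

Lee and Kim~\cite{LK} combine the physics-informed DeepONet~\cite{WWP} with the semi-discrete policy iteration of~\cite{TTZ} to learn the map from terminal functions to value functions. Assuming that the uniform training errors are summable for every terminal function, they show that the iterates converge to within $C\sqrt h$ of the value function, where $h$ is the mesh size. They test the method on linear quadratic regulator problems (LQRs) with box-constrained controls and quadratic terminal functions, and present it as free of the curse of dimensionality. Their analysis does not say how large the network must be. The natural improvement would be to show that a size polynomial in $d$ suffices, at least for such LQRs.

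It is known that the inner product structure limits a DeepONet, since all its outputs lie in one $p$-dimensional space~\cite{LMK,NOMAD,Hyper}. This leads to algebraic lower bounds for equations with discontinuous solutions~\cite{LMHM}, and slow decay of linear widths also occurs in parametric control~\cite{KLM}. The exponential lower bounds of~\cite{LS} concern general operators on infinite-dimensional input classes; the Hamilton--Jacobi results of that paper are upper bounds in fixed dimension. Lower bounds for linear approximation that are exponential in $d$ go back to~\cite{Barron} for neural network classes; see also~\cite{YS}. In those two results the accuracy, relative to the size of the weights, tends to zero with $d$. For LQRs, DeepONets are analyzed through the Riccati equation in~\cite{CBW}, where constraints are left for future work. We know of no earlier superpolynomial lower bound for convex, well-conditioned control problems at fixed relative accuracy.

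In this paper, we show that the improvement above is impossible. Consider
\[
V_P(0,x)=\min_{u(s)\in[-1/3,1/2]^d}\Big\{\int_0^{1/2}\big(\|x(s)\|_2^2+\|u(s)\|_2^2\big)\de s+x(1/2)^\top P\,x(1/2)\Big\}
\]
with $\dot x=u$ and $x(0)=x$. The horizon, the control bounds and the running cost are those of~\cite{LK}. Let $P$ range over the symmetric matrices with $0.42I\preceq P\preceq0.58I$. On $[-1,1]^d$ these functions are of size $d$. We prove that, for each $\delta\in(0,1)$, there is $\epsilon>0$ such that uniform error $\epsilon d$ requires $p\ge\exp(d^{1-\delta})$ for large $d$. Without the control constraint, $d(d+1)/2$ trunk outputs represent $V_P(0,\cdot)$ exactly. We also prove that $\delta$ cannot be removed: at each fixed $\epsilon$, a trunk of size $\exp(d^{1-\delta'})$ suffices for some $\delta'>0$.

The idea is that saturation of the control acts as an activation function. A small perturbation of $P$ can then hide a multilayer network in the optimality conditions. We show that each layer can raise the degree of uniform polynomial approximation from $D$ to about $\sqrt{dD}$, and no further. This recursion is modeled on the work of Bun and Thaler~\cite{BT} and of Bun, Kothari and Thaler~\cite{BKT1,BKT2} on Boolean circuits. Their gates are sensitive to single bits, whereas fixed relative accuracy requires layers whose Lipschitz constants do not depend on $d$. Constructing such layers is our main task. The passage from degree to trunk size is Sherstov's pattern matrix method~\cite{She}.

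\subsection{Organization of paper}
Section~\ref{sec:pre} describes the control problem and recalls the tools we use. Section~\ref{sec:main} states the main results and proves the two degree estimates behind them. These estimates are applied to LQRs in Section~\ref{sec:lqr}, and Section~\ref{sec:conc} concludes.

\subsection{Notations}
\begin{itemize}
\item For $z\in\R^n$, $\|z\|_2$ and $\|z\|_\infty$ are the usual norms, and
\[
\|z\|:=\|z\|_2/\sqrt n.
\]
Lipschitz constants of functions on $\R^n$ refer to $\|\cdot\|$.
\item For $W\in\R^{n\times n'}$, $\|W\|_2$ is the spectral norm and $\|W\|$ is the operator norm induced by $\|\cdot\|$. Thus
\begin{equation}\label{eq:norms}
\|W\|_2=\sqrt{n/n'}\,\|W\|\quad\text{and}\quad\|W^\top\|=(n/n')\|W\|.
\end{equation}
\item $\HH^n:=\{-1,1\}^n$ and $\BB^n_\rho:=\{z\in\R^n:\|z\|\le\rho\}$.
\item Scalar functions act on vectors componentwise, $\odot$ is the componentwise product, and $\log$ is the natural logarithm.
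\end{itemize}

\section{Preliminary}\label{sec:pre}
\subsection{LQR with a compact control set}
Throughout, we fix $T>0$, $a<0<b$, $0\le c_-<c_+$ and $\Lambda\ge1$. All constants may depend on these numbers, but never on $d$. A system $\Sigma=(A,B,Q,R)$ has states in $\R^d$ and controls in $U=[a,b]^m$. We assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item $m\le d$, the matrices $Q,R$ are symmetric positive semidefinite, and $A,B,Q,R$ have spectral norm at most $\Lambda$.
\item The terminal function is $g_P(x)=x^\top Px$, where $P$ ranges over
\[
\mathcal P_d:=\{P\in\R^{d\times d}:P=P^\top,\ c_-I\preceq P\preceq c_+I\}.
\]
\end{enumerate}
The value function is
\[
V_P(t,x):=\inf_{u}\Big\{\int_t^T\big(x(s)^\top Qx(s)+u(s)^\top Ru(s)\big)\de s+g_P(x(T))\Big\},
\]
where $u:[t,T]\to U$ is measurable, $\dot x=Ax+Bu$ and $x(t)=x$. We study it on $\Omega_d:=[0,T]\times[-1,1]^d$.

By Gronwall's inequality, all trajectories starting in $\Omega_d$ and their velocities have Euclidean norm at most $C\sqrt d$. Comparing the costs of one control, shifted in time and truncated or extended by zero, we get on $\Omega_d$
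\begin{equation}\label{eq:lip}
0\le V_P\le Cd,\qquad|V_P(t,x)-V_P(t',x')|\le Cd\big(|t-t'|+\|x-x'\|_\infty\big).
\end{equation}
Our lower bounds concern the system
\[
\Sigma_d:\qquad m=d,\quad A=0,\quad B=Q=R=I.
\]
Dropping the constraint and the terminal cost gives $V_P(0,x)\ge\tanh(T)\|x\|_2^2$ for this system. Hence an error $\epsilon d$ is a relative error of order $\epsilon$ in the uniform norm. The costs can be truncated outside a large cube without changing $V_P$ on $\Omega_d$, so the example also fits the assumption of bounded Lipschitz data in~\cite{LK}.

\subsection{Semi-discrete scheme}
For $\Sigma_d$, the policy iteration of~\cite{TTZ,LK} aims at the solution of
\begin{equation}\label{eq:semi}
\partial_tV^h+\min_{u\in U}\{u\cdot\nabla^hV^h+\|u\|_2^2\}+\|x\|_2^2=-Nh\Delta^hV^h,\qquad V^h(T,\cdot)=g_P.
\end{equation}
Here $\nabla^h$ is the centered difference gradient, $\Delta^h$ is the discrete Laplacian, and $N\ge\max\{|a|,b\}/2$. This is the dynamic programming equation of a process whose $i$th coordinate jumps by $\pm h$ at rate $(N\pm u_i/2)/h$. Since the data are unbounded, we take $V^h_P$ to be the value function of that process.

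\begin{lem}\label{lem:semi}
For $\Sigma_d$ and $P\in\mathcal P_d$, we have $0\le V_P^h-V_P\le(T^2+2c_+T)Nhd$.
\end{lem}
\begin{proof}
Under any control $u$, the mean of the process is the deterministic trajectory driven by $\E u(s)\in U$. Jensen's inequality gives the lower bound. Under the optimal control of the deterministic problem, the coordinates of the process are independent, their means follow the optimal trajectory, and each has variance $2Nh(s-t)$. Taking the expectation of the quadratic cost gives the upper bound.
\end{proof}

\subsection{DeepONet and its trunk size}
A DeepONet with $p$ trunk outputs is a map of the form
\begin{equation}\label{eq:don}
\mathcal G[g](t,x)=\sum_{i=1}^p\mathsf b_i(g)\,\mathsf t_i(t,x).
\end{equation}
We allow $\mathsf b_i$ and $\mathsf t_i$ to be arbitrary real functions. Thus no restriction is placed on sensors, depth, width or training. The branch net may also receive a policy computed from $g$, as it does in~\cite{LK}.

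\begin{defn}
The trunk size $p(\Sigma,\epsilon)$ is the least $p$ for which some map~\eqref{eq:don} satisfies $|\mathcal G[g_P]-V_P|\le\epsilon d$ on $\Omega_d$ for all $P\in\mathcal P_d$.
\end{defn}

\subsection{Approximate degree}
For $X\subset\R^n$ and $\tau\ge0$, let $\deg_\tau(f;X)$ be the least total degree of a real polynomial $\varphi$ with $|f-\varphi|\le\tau$ on $X$. On $\HH^n$ we may take $\varphi$ multilinear, and the degree is at most $n$. If $D=\deg_\tau(f;\HH^n)\ge1$, then linear programming duality gives $\psi:\HH^n\to\R$ with
\begin{equation}\label{eq:dual}
\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)f(y)>\tau,\qquad\sum_y\psi(y)\varphi(y)=0\ \text{ if }\deg\varphi<D.
\end{equation}

Index the coordinates of $\R^{2n}$ by $\{1,\dots,n\}\times\{1,2\}$. For $\chi=(\iota,w)\in\{1,2\}^n\times\HH^n$, define $\Pi_\chi:\R^{2n}\to\R^n$ by $(\Pi_\chi x)_i=w_ix_{i,\iota_i}$. Note that $\|\Pi_\chi\|_2=1$. The next lemma is the pattern matrix bound of~\cite{She}. We include its proof because we need it for real-valued functions.

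\begin{lem}\label{lem:pattern}
Let $f:\HH^n\to[-1,1]$, $\tau\in(0,1]$ and $D=\deg_\tau(f;\HH^n)\ge1$. If a real matrix $\Phi$ satisfies $|\Phi(\chi,x)-f(\Pi_\chi x)|\le\tau/2$ for all $\chi$ and all $x\in\HH^{2n}$, then $\rank\Phi\ge\tau^22^D/16$.
\end{lem}
\begin{proof}
Give $\chi$ and $x$ independent uniform laws, and put $\Psi(\chi,x)=2^n\psi(\Pi_\chi x)$. Since $\Pi_\chi x$ is uniform on $\HH^n$, \eqref{eq:dual} gives $\E|\Psi|=1$ and $\E[\Psi\Phi]\ge\tau/2$. It also gives $2^n\psi(y)=\sum_{|I|\ge D}a_I\prod_{i\in I}y_i$ with $|a_I|\le1$. Hence
\[
\Psi(\chi,x)=\sum_{|I|\ge D}\ \sum_{j\in\{1,2\}^I}a_I\Big(\one_{\{\iota|_I=j\}}\prod_{i\in I}w_i\Big)\Big(\prod_{i\in I}x_{i,j_i}\Big).
\]
As $(I,j)$ varies, the first factors are orthogonal with $L^2$ norm $2^{-|I|/2}$, and the second factors are orthonormal. So the integral operator with kernel $\Psi$ has norm at most $2^{-D/2}$. The operator with kernel $\Phi$ has Hilbert--Schmidt norm at most $2$, and hence trace norm at most $2\sqrt{\rank\Phi}$. Therefore $\tau/2\le2^{1-D/2}\sqrt{\rank\Phi}$.
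\end{proof}

We use two further published facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $r\in\mathbb N$ and $G\in\R^{rn\times n}$ has independent centered Gaussian entries of variance $1/n$, then all its singular values lie in $[\sqrt r-2,\sqrt r+2]$ with probability at least $1-2e^{-n/2}$ \cite[Theorem II.13]{DS}.
\item Let $F$ be convex with $\|\nabla F(v)-\nabla F(v')\|_2\le L\|v-v'\|_2$, and let $v^*$ minimize $F$ on a closed convex set. The projected gradient iterates with step $1/L$ satisfy $F(v^k)-F(v^*)\le L\|v^0-v^*\|_2^2/(2k)$ \cite[Theorem 3.1]{BeTe}.
\end{enumerate}

\section{Main Results and Methodology}\label{sec:main}

\begin{thm}[Lower bound]\label{thm:lower}
For every $\delta\in(0,1)$ there are $\epsilon>0$ and $d_0$ such that
\[
p(\Sigma_d,\epsilon)\ge\exp(d^{1-\delta})\quad\text{for all }d\ge d_0.
\]
More precisely, for each such $d$ there is a finite set of pairs $(P,x)\in\mathcal P_d\times[-1,1]^d$ such that every map~\eqref{eq:don} with $p<\exp(d^{1-\delta})$ has $|\mathcal G[g_P](0,x)-V_P(0,x)|>\epsilon d$ at one of these pairs.
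\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
For every $\epsilon>0$ there are $\delta>0$ and $d_0$ such that every system satisfying (A1) with $d\ge d_0$ has
\[
p(\Sigma,\epsilon)\le\exp(d^{1-\delta}).
\]
\end{thm}

Both theorems are proved in Section~\ref{sec:lqr}. The first one applies to every iterate of the algorithm in~\cite{LK}, so further policy iterations cannot compensate for a small trunk.

\begin{cor}
Let $\delta$, $\epsilon$ and $d\ge d_0$ be as in Theorem~\ref{thm:lower}, and let $(T^2+2c_+T)Nh\le\epsilon/2$. Let $\mathcal G_0,\mathcal G_1,\dots$ be DeepONets, each with fewer than $\exp(d^{1-\delta})$ trunk outputs. Then, for the system $\Sigma_d$, there are $P\in\mathcal P_d$ and $x\in[-1,1]^d$ such that
\[
\limsup_{n\to\infty}|\mathcal G_n[g_P](0,x)-V_P^h(0,x)|\ge\epsilon d/2.
\]
\end{cor}
\begin{proof}
One of the finitely many pairs in Theorem~\ref{thm:lower} serves for infinitely many $n$. Apply Lemma~\ref{lem:semi} at that pair.
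\end{proof}

The next statement covers every fixed absolute accuracy.

\begin{cor}
If $\epsilon_d\to0$ and $\log(1/\epsilon_d)=O(\log d)$, then $\log p(\Sigma_d,\epsilon_d)=d^{1+o(1)}$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:lower} applies for every $\delta$ once $d$ is large. By~\eqref{eq:lip}, the indicator functions of the cells of a uniform grid give $p(\Sigma_d,\epsilon_d)\le(C/\epsilon_d)^{d+1}$.
\end{proof}

In the rest of this section, we determine the effect of one network layer on the approximate degree.

\subsection{Raising the degree by one layer}
We first construct a random multiplier that usually equals $1$ and whose odd moments of low order vanish. The use of interpolation weights with extra nodes follows \v Spalek's dual polynomial for the OR function~\cite{Spa}.

\begin{lem}\label{lem:xi}
There is an absolute constant $C_1$ with the following property. For $\omega\ge3$, $\nu\in\mathbb N$ and $\theta=1/(2\omega^2\nu)$, there is a random variable $\xi$ with $|\xi|\le\omega\nu$ and
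\[
\Prob(\xi\ne1)\le C_1/\omega,\qquad\E\xi^j=0\ \text{ for odd }j\le\nu,\qquad\E e^{\theta\xi^2}\le e^{C_1\omega\theta}.
\]
\end{lem}
\begin{proof}
Let $\mathcal S=\{1/3,2/3\}\cup\{1,\dots,\nu\}$. If $q$ is an odd polynomial of degree at most $\nu$, then $q(z)/z$ is a polynomial in $z^2$ of degree less than $|\mathcal S|$. Lagrange interpolation at the points $(\omega s)^2$ gives
\[
q(1)=\sum_{s\in\mathcal S}w_s\,q(\omega s),\qquad w_s=\frac1{\omega s}\prod_{s'\in\mathcal S\setminus\{s\}}\frac{s'^2-\omega^{-2}}{s'^2-s^2}.
\]
Since $\omega\ge3$, each factor has modulus at most $s'^2/|s'^2-s^2|$. For $s\in\{1/3,2/3\}$, the product of these bounds is at most $\frac43\prod_{i\ge1}(1-\frac4{9i^2})^{-1}<\infty$. For an integer $s$, the two fractional nodes contribute at most $s^{-4}/10$, and the integer nodes contribute
\[
\frac{2(\nu!)^2}{(\nu-s)!\,(\nu+s)!}=2\prod_{i=1}^s\Big(1-\frac s{\nu+i}\Big)\le2e^{-s^2/(2\nu)}.
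\]
Consequently $\sum_s|w_s|(1+s^2e^{s^2/(2\nu)})\le C/\omega$ with $C$ absolute.

Put mass $1$ at the point $1$ and mass $|w_s|$ at $-\sgn(w_s)\omega s$ for each $s\in\mathcal S$. Normalize this measure to obtain the law of $\xi$. The interpolation identity says that $\E q(\xi)=0$. The last estimate gives $\Prob(\xi\ne1)\le C_1/\omega$ and $\E[\xi^2e^{\theta\xi^2}]\le C_1\omega$. We conclude with $e^s\le1+se^s$.
\end{proof}

Multiplying the inputs of a function by independent copies of $\xi$ is an analogue of the dual block composition used in~\cite{BT}. The resulting inputs have a few large coordinates, so they leave the cube. To repeat the construction, we bring them back with a Gaussian matrix and a polynomial of logarithmic degree. This costs logarithms in the degree, but none in the Lipschitz constant.

\begin{prop}\label{prop:raise}
Let $M,\ell\ge1$ and $\eta\in(0,1)$. There are $\Gamma,r_0\ge1$, depending only on $M,\ell,\eta$, such that the following holds for every integer $r\ge r_0$ and every $n\ge n_*(M,\ell,\eta,r)$.

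Let $\sigma:\R\to[-M,M]$ be $M$-Lipschitz with $\sigma(\pm1)=\pm1$, and let $f:\R^n\to[-1,1]$ be $\ell$-Lipschitz. Let $\tau\in(0,1]$ and $D:=\deg_{\tau+\eta}(f;\HH^n)\ge1$. Then there is $W\in\R^{n\times rn}$ with $\|W\|\le\Gamma$ and
\[
\deg_\tau(f\circ\sigma\circ W;\HH^{rn})\ge D_*:=\frac{\sqrt{nD}}{\log^3n}.
\]
\end{prop}
\begin{proof}
Choose $\omega\ge3$, put $\rho=\sqrt{C_1\omega+1}$, and then choose $L\ge\rho$ and $r_0\ge4$, so that
\begin{equation}\label{eq:par}
2M\ell\sqrt{\frac{C_1}{\omega}}\le\frac\eta4,\qquad\frac{8M\ell\rho^2}L\le\frac\eta4,\qquad\frac{M\ell(2L+8\rho)}{\sqrt{r_0}}\le\frac\eta4.
\end{equation}
Set $\Gamma=2L$ and fix $r\ge r_0$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $\sigma$, $f$ and $\tau$.

\medskip\noindent\emph{Step 1: hiding the input.}
Let $\psi$ satisfy~\eqref{eq:dual} with $\tau+\eta$ in place of $\tau$, and let $Y$ have law $|\psi|$. Put $\nu=\lceil\sqrt{n/D}\rceil\le2\sqrt{n/D}$. Let $\xi_1,\dots,\xi_n$ be independent copies of the variable in Lemma~\ref{lem:xi}, independent of $Y$, and set $Z_i=\xi_iY_i$. For a multi-index $\alpha$,
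\[
\E[\sgn\psi(Y)\,Z^\alpha]=\Big(\prod_i\E\xi_i^{\alpha_i}\Big)\sum_y\psi(y)y^\alpha.
\]
The sum vanishes unless at least $D$ exponents are odd. The product vanishes unless every odd exponent exceeds $\nu$. Since $D\nu\ge\sqrt{nD}$, every polynomial $\phi$ of degree less than $\sqrt{nD}$ satisfies $\E[\sgn\psi(Y)\,\phi(Z)]=0$. By~\eqref{eq:dual}, it follows that
\begin{equation}\label{eq:hard}
\E|\phi(Z)-f(Y)|>\tau+\eta\quad\text{if}\quad\deg\phi<\sqrt{nD}.
\end{equation}
We have $\sigma(Z_i)=Y_i$ whenever $\xi_i=1$, so
\begin{equation}\label{eq:decode}
\E|f(\sigma(Z))-f(Y)|\le\ell\big(\E\|\sigma(Z)-Y\|^2\big)^{1/2}\le2M\ell\sqrt{C_1/\omega}\le\eta/4.
\end{equation}
Finally, Markov's inequality for $\exp(\theta\sum_i\xi_i^2)$ gives
\begin{equation}\label{eq:tail}
\Prob(\|Z\|>\rho)\le e^{-\theta n}\le\exp\big(-\sqrt{nD}/(4\omega^2)\big).
\end{equation}

\medskip\noindent\emph{Step 2: the choice of $W$.}
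Let $G$ be as in (F1) and independent of $(Y,Z)$. Define
\[
\zeta=\frac{GZ}L,\qquad\Xi=\prod_{i=1}^{rn}\Big(1+e^{2|\zeta_i|}\one_{\{|\zeta_i|>\log n\}}\Big)-1,
\]
and
\[
\Theta=\one_{\{\|Z\|\le\rho\}}\big(2M\ell L\|\zeta\odot\zeta\|+3\Xi\big).
\]
Condition on a value of $Z$ with $\|Z\|\le\rho$. The $\zeta_i$ are then independent centered Gaussians of variance at most $\rho^2/L^2\le1$. Thus $\E\|\zeta\odot\zeta\|\le\sqrt3\rho^2/L^2$, and
\[
\E\big[e^{2|\zeta_i|}\one_{\{|\zeta_i|>\log n\}}\big]\le n^{-2}\,\E e^{4|\zeta_i|}\le2e^8n^{-2}.
\]
The latter gives $\E\Xi\le\exp(2e^8r/n)-1=o(1)$. By~\eqref{eq:par}, the expectation of $\Theta$ over $G$ and $Z$ is at most $\eta/8+o(1)$.

The event in (F1) has probability at least $1/2$ for large $n$. We can therefore fix a matrix $G$ such that
\begin{equation}\label{eq:G}
\|G\|_2\le2\sqrt r,\qquad\|G^\top G/r-I\|_2\le8/\sqrt r,\qquad\E\Theta\le\eta/4+o(1).
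\end{equation}
From now on only $Y$ and $Z$ are random. Put $W=(L/r)G^\top$. Then $\|W\|_2\le2L/\sqrt r$ and $\|W\|\le2L=\Gamma$.

\medskip\noindent\emph{Step 3: extending an approximation.}
Suppose that a multilinear polynomial $\varphi$ of degree less than $D_*$ is within $\tau$ of $F:=f\circ\sigma\circ W$ on $\HH^{rn}$. Then $|\varphi|\le2$ on $\HH^{rn}$, and for all $v\in\R^{rn}$,
\begin{equation}\label{eq:multi}
\varphi(v)=\sum_{x\in\HH^{rn}}\varphi(x)\prod_i\frac{1+x_iv_i}2.
\end{equation}
If $v\in[-1,1]^{rn}$, this is the mean of $\varphi(X)$ for a vector $X$ of independent signs with mean $v$. The mean of $\|W(X-v)\|^2$ is at most $n^{-1}\operatorname{tr}(WW^\top)\le\|W\|_2^2$. Hence
\begin{equation}\label{eq:inside}
|\varphi(v)-F(v)|\le\tau+2M\ell L/\sqrt r\quad\text{on }[-1,1]^{rn}.
\end{equation}
For arbitrary $v$ we have the two bounds
\begin{equation}\label{eq:outside}
|\varphi(v)|\le2\prod_i\max\{1,|v_i|\},\qquad|\varphi(v)|\le2\big((rn+1)\max\{1,\|v\|_\infty\}\big)^{D_*}.
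\end{equation}
The first follows from~\eqref{eq:multi}. The second holds because $\varphi$ has at most $(rn+1)^{D_*}$ monomials, whose coefficients are Fourier coefficients on $\HH^{rn}$ and so have modulus at most $2$.

Let $q$ be the Taylor polynomial of $\frac12\sin2s$ at $0$ of order $J=\lceil12\log n\rceil$. For $|s|\le\log n$, the remainder is at most $(2e\log n/(J+1))^{J+1}\le2^{-J}$. Hence
\[
|q(s)|\le1\quad\text{and}\quad|q(s)-s|\le s^2+2^{-J}\qquad\text{for }|s|\le\log n.
\]
For all real $s$, the series gives $|q(s)|\le e^{2|s|}$ and $|q(s)|\le e^2\max\{1,|s|\}^J$. Define the polynomial
\[
\phi(z):=\varphi\big(q(Gz/L)\big).
\]
Its degree is at most $JD_*$, which is less than $\sqrt{nD}$ for large $n$.

\medskip\noindent\emph{Step 4: the contradiction.}
Write $v=q(\zeta)$ and $\Delta=|\phi(Z)-f(\sigma(Z))|$. There are three cases.

If $\|Z\|\le\rho$ and $\|\zeta\|_\infty\le\log n$, then $v\in[-1,1]^{rn}$. Since $Wv-Z=W(v-\zeta)+(G^\top G/r-I)Z$, we have
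\[
\|Wv-Z\|\le2L\big(\|\zeta\odot\zeta\|+2^{-J}\big)+8\rho/\sqrt r.
\]
Together with~\eqref{eq:inside} and~\eqref{eq:par}, this gives $\Delta\le\tau+\eta/4+\Theta+o(1)$.

If $\|Z\|\le\rho$ and $\|\zeta\|_\infty>\log n$, then $1\le\prod_i\max\{1,|v_i|\}\le\Xi$. The first bound in~\eqref{eq:outside} gives $\Delta\le3\Xi\le\Theta$.

If $\|Z\|>\rho$, we use $\|\zeta\|_\infty\le\|G\|_2\|Z\|_2\le2\sqrt{rn}\,\omega\nu\le n^2$ for large $n$. Then $\|v\|_\infty\le e^2n^{2J}$, and the second bound in~\eqref{eq:outside} gives
\[
\Delta\le\exp(CD_*\log^2n)=\exp\big(C\sqrt{nD}/\log n\big).
\]
By~\eqref{eq:tail}, this case contributes $o(1)$ to $\E\Delta$.

Using~\eqref{eq:G} and~\eqref{eq:decode}, we obtain $\E|\phi(Z)-f(Y)|\le\tau+3\eta/4+o(1)$. For large $n$ this contradicts~\eqref{eq:hard}.
\end{proof}

\subsection{A matching bound for one layer}
The next estimate is a continuous counterpart of the composition theorem for AND gates in~\cite{BKT2}. Its proof passes through trigonometric polynomials, a device also used for neural networks in~\cite{VJOB}.

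\begin{prop}\label{prop:limit}
Let $n\ge2$, and let $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_n(z_n))$ with $1$-Lipschitz functions $\sigma_i:\R\to[-M,M]$. Let $f:\BB^n_M\to[-\ell,\ell]$ be $\ell$-Lipschitz. Suppose that $\deg_\tau(f;\BB_M^n)\le D$ for some $\tau\in[0,1]$ and $D\in\mathbb N$. Then, for all $\rho,\eta>0$,
\[
\deg_{\tau+\eta}(f\circ\sigma;\BB^n_\rho)\le C\big(\sqrt{nD}+D\log n\big),\qquad C=C(M,\ell,\rho,\eta).
\]
\end{prop}
\begin{proof}
Let $\varphi$ have degree at most $D$ and be within $\tau$ of $f$ on $\BB_M^n$. Let $w$ be the $4L$-periodic triangle wave with $w(s)=s$ on $[-L,L]$, and put $\tilde\sigma=\sigma\circ w$. A point $z\in\BB_\rho^n$ has at most $n\rho^2/L^2$ coordinates outside $[-L,L]$. Therefore $\|\tilde\sigma(z)-\sigma(z)\|\le2M\rho/L$.

Let $\zeta_1,\dots,\zeta_n$ be independent, each having as density the normalized Fej\'er kernel of order $J$ on $[-2L,2L]$. Define
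\[
\mathcal T(z):=\E\,\varphi(\tilde\sigma(z+\zeta)).
\]
Then $|\mathcal T|\le\ell+1$ on $\R^n$, and on $\BB_\rho^n$,
\[
|\mathcal T-f\circ\sigma|\le\tau+\ell(\E\zeta_1^2)^{1/2}+2M\ell\rho/L.
\]
Choose first $L$ and then $J$, independently of $n$ and $D$, so that the right side is at most $\tau+\eta/2$.

Each monomial of $\varphi$ involves at most $D$ variables. Thus $\mathcal T$ is a linear combination of the functions $\exp(\mathrm i\pi k\cdot z/(2L))$, where $k\in\mathbb Z^n$ has at most $D$ nonzero entries and $\|k\|_\infty\le J$. There are at most $(2Jn+1)^D$ such $k$, and each coefficient has modulus at most $\ell+1$. On $\BB_\rho^n$, the Cauchy--Schwarz inequality bounds every phase by $s_0:=\pi J\rho\sqrt{nD}/(2L)$.

For an integer $D'\ge2es_0$, the Taylor polynomial of $e^{\mathrm is}$ of degree $D'-1$ has error at most $s_0^{D'}/D'!\le2^{-D'}$ on $[-s_0,s_0]$. Substitute it in each term and take the real part. The additional error is at most $(\ell+1)(2Jn+1)^D2^{-D'}$. This is below $\eta/2$ for some admissible $D'\le C(\sqrt{nD}+D\log n)$.
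\end{proof}

When iterated $k$ times from a function of bounded degree, both propositions give the degree $n^{1-2^{-k}}$, up to logarithms. We carry out the two iterations in the next section.

\section{Application to LQR with a compact control set}\label{sec:lqr}
\subsection{Saturation as an activation function}
In this subsection and the next, the system is $\Sigma_d$. Put $c=(c_-+c_+)/2$ and $\kappa=(c_+-c_-)/2$. For $x,\lambda\in\R$, consider the scalar cost
\[
j_{x,\lambda}(u)=\int_0^T\big(x(s)^2+u(s)^2\big)\de s+c\,x(T)^2-2\lambda x(T),\qquad x(s)=x+\int_0^su.
\]
It has a unique minimizer among controls with values in $[a,b]$. Let $S(x,\lambda)$ be the corresponding terminal state.

\begin{lem}\label{lem:S}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $S$ is Lipschitz and $S(0,\cdot)$ is bounded. There are $\alpha,\beta>0$ and $\varrho\in(0,1]$ such that $S(x,\lambda)=\alpha x+\beta\lambda$ for $|x|,|\lambda|\le\varrho$.
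\item Let $P=cI-K\in\mathcal P_d$, and let $y$ be the optimal terminal state for $V_P(0,x)$. Then $y_i=S(x_i,(Ky)_i)$ for all $i$.
\item With $P$ and $y$ as in (ii), every orthogonal projection $E$ and every $\mu>0$ satisfy
\[
(1-\mu T)\|Ey\|_2^2\le\frac{V_{P+\mu E}(0,x)-V_P(0,x)}\mu\le\|Ey\|_2^2.
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) Without the constraint, the optimal trajectory solves $\ddot x=x$ with $x(0)=x$ and $\dot x(T)+cx(T)=\lambda$. Its control $u^\circ\in C[0,T]$ depends linearly on $(x,\lambda)$, and its terminal state is
\[
\frac{x+\lambda\sinh T}{\cosh T+c\sinh T}=:\alpha x+\beta\lambda.
\]
Since $a<0<b$, this control is admissible for small $(x,\lambda)$. In general $j_{x,\lambda}(u)=j_{x,\lambda}(u^\circ)+j_{0,0}(u-u^\circ)$, and $\sqrt{j_{0,0}}$ is a Hilbert norm equivalent to that of $L^2$. The constrained minimizer is thus the projection of $u^\circ$ onto a closed convex set in this norm. Projections are nonexpansive, so $S$ is Lipschitz. Finally, $|S(0,\lambda)|\le T\max\{|a|,b\}$.

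(ii) Let $\mathcal J_P$ be the full cost and $u^*$ its minimizer. At $u^*$, the derivative of $\mathcal J_P$ equals that of the convex functional $\sum_ij_{x_i,(Ky)_i}(u_i)$. The variational inequality for $u^*$ therefore shows that $u^*$ minimizes this sum as well. As $U$ is a product, it minimizes each term.

(iii) Using $u^*$ in the perturbed problem gives the upper bound. For any admissible $u$ with terminal state $y'$, the variational inequality and $P\succeq0$ give
\[
\mathcal J_P(u)\ge V_P(0,x)+\int_0^T\|u-u^*\|_2^2\,\de s\ge V_P(0,x)+\|y'-y\|_2^2/T.
\]
Add $\mu\|Ey'\|_2^2\ge\mu\|Ey\|_2^2-2\mu\|Ey\|_2\|y'-y\|_2$, and minimize the right side over $\|y'-y\|_2$.
\end{proof}

We normalize $S$ by setting
\[
\gamma=\varrho\min\{\alpha,\beta\},\qquad\hat S(x,z)=\gamma^{-1}S(\gamma x/\alpha,\gamma z/\beta),\qquad\sigma=\hat S(0,\cdot).
\]
Then $\hat S(x,z)=x+z$ for $|x|,|z|\le1$, and in particular $\sigma(\pm1)=\pm1$. Fix $M\ge1$ such that $|\sigma|\le M$ and $\hat S(x,\cdot)$ is $M$-Lipschitz for every $x$.

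\subsection{The lower bound}
A symmetric matrix $P$ couples blocks of coordinates in both directions. To obtain a feedforward network, we let each block be at least $r$ times larger than the block it feeds. By~\eqref{eq:norms}, a coupling with forward gain of order one then has spectral norm $O(r^{-1/2})$ and backward gain $O(r^{-1})$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the constants.}
Choose $k\in\mathbb N$ with $2^{-k}<\delta$, and put $\tau=1/(8M^2)$, $\eta=\tau/k$ and $\ell_0=2$. For $j=1,\dots,k$, let $\Gamma_j,r_j$ be the constants of Proposition~\ref{prop:raise} for $(M,\ell_{j-1},\eta)$, and put $\ell_j=M\Gamma_j\ell_{j-1}$. Let
\[
\Gamma=\max_j\Gamma_j,\qquad C_2=M^2\Gamma\sum_{i=0}^k(2M\Gamma)^i.
\]
Now fix an integer $r\ge\max\{2,r_1,\dots,r_k\}$ such that
\begin{equation}\label{eq:r}
\frac{2\Gamma}{\beta\sqrt r}\le\frac\kappa2\quad\text{and}\quad\frac{C_2}r\le\frac\tau{16},
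\end{equation}
and set
\[
\mu=\min\Big\{\frac\kappa2,\frac\tau{8T}\Big\},\qquad\epsilon=\frac{\mu\gamma^2M^2\tau}{32r^k}.
\]
None of these numbers depends on $d$. For large $d$, let $n$ be the largest even integer with $3r^kn\le d$, so that $d\le4r^kn$. Put $n_j=r^jn$.

\medskip\noindent\emph{Step 2: the network.}
For $z\in\R^n$ with average $\bar z$, define $f_0(z)=\min\{1,\bar z^2/M^2\}$. This function is $2$-Lipschitz and takes both values $0$ and $8\tau$ on $\HH^n$. Hence $\deg_{2\tau}(f_0;\HH^n)\ge1$.

Applying Proposition~\ref{prop:raise} $k$ times, we obtain matrices $W_j\in\R^{n_{j-1}\times n_j}$ with $\|W_j\|\le\Gamma_j$, and $\ell_j$-Lipschitz functions $f_j=f_{j-1}\circ\sigma\circ W_j$. The degrees $D_j:=\deg_{2\tau-j\eta}(f_j;\HH^{n_j})$ satisfy
\[
D_j\ge\frac{\sqrt{n_{j-1}D_{j-1}}}{\log^3n_{j-1}}\ge\Big(\frac n{\log^6n}\,D_{j-1}\Big)^{1/2}
\]
for large $n$. Therefore
\begin{equation}\label{eq:Dk}
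D_k=\deg_\tau(f_k;\HH^{n_k})\ge\big(n/\log^6n\big)^{1-2^{-k}}.
\end{equation}

\medskip\noindent\emph{Step 3: the terminal functions.}
Select disjoint blocks of coordinates of $\R^d$, numbered $0,\dots,k$, of sizes $n_0,\dots,n_{k-1},2n_k$. Their total size is at most $3r^kn\le d$. For $\chi\in\{1,2\}^{n_k}\times\HH^{n_k}$, put $\widetilde W_k=W_k\Pi_\chi$, and put $\widetilde W_j=W_j$ for $j<k$. By~\eqref{eq:norms},
\[
\|\widetilde W_j\|\le2\Gamma,\qquad\|\widetilde W_j\|_2\le\Gamma/\sqrt r,\qquad\|\widetilde W_j^\top\|\le\Gamma/r.
\]
Let $K_\chi$ have block $(j-1,j)$ equal to $\widetilde W_j/\beta$ and block $(j,j-1)$ equal to $\widetilde W_j^\top/\beta$, for $1\le j\le k$, and all other entries zero. Then $\|K_\chi\|_2\le\kappa/2$ by~\eqref{eq:r}. Let $E$ be the orthogonal projection onto the line spanned by the indicator vector of block $0$. Both
\[
P_\chi:=cI-K_\chi\quad\text{and}\quad P_\chi':=P_\chi+\mu E
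\]
belong to $\mathcal P_d$. For $x\in\HH^{2n_k}$, let $x^\circ\in[-1,1]^d$ equal $\gamma x/\alpha$ on block $k$ and zero elsewhere.

\medskip\noindent\emph{Step 4: the optimal state evaluates the network.}
Let $y$ be the optimal terminal state for $V_{P_\chi}(0,x^\circ)$, and write its blocks as $\gamma z^0,\dots,\gamma z^k$. By Lemma~\ref{lem:S}(ii),
\[
z^k=\hat S\big(x,\widetilde W_k^\top z^{k-1}\big),\qquad z^j=\sigma\big(\widetilde W_{j+1}z^{j+1}+\widetilde W_j^\top z^{j-1}\big)\quad(0\le j<k),
\]
where the last term is absent for $j=0$. In particular, $\|z^j\|_\infty\le M$ for $j<k$.

Define $\hat z^k=x$ and $\hat z^j=\sigma(\widetilde W_{j+1}\hat z^{j+1})$, so that $f_0(\hat z^0)=f_k(\Pi_\chi x)$. Since $\hat S(x,0)=x$,
\[
\|z^k-\hat z^k\|\le\frac{M^2\Gamma}r,\qquad\|z^j-\hat z^j\|\le2M\Gamma\|z^{j+1}-\hat z^{j+1}\|+\frac{M^2\Gamma}r.
\]
Thus $\|z^0-\hat z^0\|\le C_2/r$, and~\eqref{eq:r} gives $|f_0(z^0)-f_k(\Pi_\chi x)|\le\tau/8$. Moreover, $\|Ey\|_2^2=n\gamma^2M^2f_0(z^0)$, because $\|z^0\|_\infty\le M$. Lemma~\ref{lem:S}(iii) and $\mu T\le\tau/8$ now yield
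\begin{equation}\label{eq:read}
\Big|\frac{V_{P'_\chi}(0,x^\circ)-V_{P_\chi}(0,x^\circ)}{\mu n\gamma^2M^2}-f_k(\Pi_\chi x)\Big|\le\frac\tau4.
\end{equation}

\medskip\noindent\emph{Step 5: the rank.}
Suppose that a map~\eqref{eq:don} has error at most $\epsilon d$ at time $0$ at all the pairs $(P_\chi,x^\circ)$ and $(P'_\chi,x^\circ)$. The matrix
\[
\Phi(\chi,x):=\frac1{\mu n\gamma^2M^2}\sum_{i=1}^p\big(\mathsf b_i(g_{P'_\chi})-\mathsf b_i(g_{P_\chi})\big)\,\mathsf t_i(0,x^\circ)
\]
has rank at most $p$. It differs from the quotient in~\eqref{eq:read} by at most $2\epsilon d/(\mu n\gamma^2M^2)\le\tau/4$. Hence Lemma~\ref{lem:pattern} gives $p\ge\tau^22^{D_k}/16$. Since $n\ge d/(4r^k)$ and $2^{-k}<\delta$, \eqref{eq:Dk} shows that $p\ge\exp(d^{1-\delta})$ for large $d$.
\end{proof}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $\epsilon\le1$. Padding $B$ and $R$ with zeros, we may also assume $m=d$. Fix $t\in[0,T]$ and $P\in\mathcal P_d$, and let $x\in[-1,1]^d$. All constants below are uniform in $t$, $P$ and $\Sigma$.

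Divide $[t,T]$ into $J$ equal intervals, and replace a control $u$ by its averages $\bar u$ on them. The new control is admissible, and its control cost is no larger, by Jensen's inequality. The function $s\mapsto\int_t^sB(u-\bar u)$ vanishes at the partition points, so its Euclidean norm is at most $C\sqrt d/J$. By Gronwall's inequality, a bound of the same form holds for the difference of the trajectories. Restricting to piecewise constant controls therefore raises the value by at most $Cd/J$. Fix $J$ so that this is at most $\epsilon d/8$.

Write $\mathbf u\in[a,b]^{Jd}$ for such a control, and let $z=(x,\mathbf u)\in\R^n$ with $n=(J+1)d$. The cost is a quadratic form $z^\top\mathcal Mz$. By Gronwall's inequality, $0\preceq\mathcal M\preceq\Lambda'I$ with $\Lambda'>0$ independent of $d$. Apply projected gradient descent in $\mathbf u$, starting from $\mathbf u=0$, with step $1/(2\Lambda')$. By (F2), the error after $k$ steps is at most $C\Lambda'Jd/k$. Fix $k$ so that this is at most $\epsilon d/8$.

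One step has the form $z\mapsto\sigma(Wz)$. Here $W=I-E\mathcal M/\Lambda'$, where $E$ now projects onto the control coordinates, so $\|W\|\le2$. The map $\sigma$ clips the control coordinates to $[a,b]$ and the state coordinates to $[-1,1]$, which leaves $x$ unchanged. Define
\[
f_0(z)=z^\top\mathcal Mz/d,\qquad f_j=f_{j-1}\circ\sigma\circ W\quad(1\le j\le k).
\]
Then $|V_P(t,x)/d-f_k(x,0)|\le\epsilon/4$.

Put $M=\max\{1,|a|,b\}$ and $\eta=\epsilon/(4k)$. On $\BB_M^n$, each $f_j$ is bounded and Lipschitz with constants independent of $d$. Since $W\BB_M^n\subset\BB_{2M}^n$ and $f_0$ has degree at most $2$, Proposition~\ref{prop:limit} gives inductively
\[
\deg_{j\eta}(f_j;\BB_M^n)\le\deg_{j\eta}(f_{j-1}\circ\sigma;\BB_{2M}^n)\le C_\epsilon\,n^{1-2^{-j}}.
\]
Thus $V_P(t,\cdot)$ is within $\epsilon d/2$, on $[-1,1]^d$, of a polynomial of degree at most $D:=C'_\epsilon d^{1-2^{-k}}$.

By~\eqref{eq:lip}, piecewise linear interpolation in $t$ with at most $C/\epsilon$ nodes adds an error of at most $\epsilon d/2$. Take as trunk outputs the products of the hat functions in $t$ with the monomials in $x$ of degree at most $D$. Their number is at most $C\epsilon^{-1}(d+1)^D$. For large $d$ this is at most $\exp(d^{1-\delta})$ with $\delta=2^{-k-1}$.
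\end{proof}

\section{Conclusion}\label{sec:conc}
The uniform error estimate of~\cite{LK} cannot be achieved by DeepONets of polynomial size, even for the box-constrained system $\dot x=u$ with well-conditioned quadratic terminal functions. At each sufficiently small fixed relative accuracy, the necessary trunk size lies between two stretched exponentials of $d$. Both exponents tend to $1$ as the accuracy is refined. The obstruction is the inner product in~\eqref{eq:don}: for $\Sigma_d$, the projected gradient iteration above evaluates $V_P(t,x)$ to the same accuracy in $O(d^2)$ operations. This supports the use of nonlinear decoders~\cite{NOMAD,Hyper} in operator-based policy iteration.

The lower bound is asymptotic and concerns the worst case over $\mathcal P_d$. It does not conflict with the experiments of~\cite{LK}, in which $d\le10$ and $P$ is a multiple of the identity. It also makes no claim about mean-square errors. The exact dependence of the exponent on $\epsilon$ remains open.

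\end{document}
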